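# Cross-entropy optimal sampling is no worse than random sampling at every quantile up to $1-e^{-6}$

Claude

*Autonomous unpublished manuscript*

## Abstract

When true responses are expensive and a positive-only surrogate is free, the records to be verified can be chosen to minimize the expected cross-entropy of the fitted risk model. A study is run only once, however, and a design with a smaller mean loss may have a larger chance of producing a poor model. We determine when this can happen for the cross-entropy design of Park and Lee (2026). For every smooth, correctly specified model with $d$ parameters, every covariate distribution and every positive-only surrogate, each quantile of the limiting excess loss up to level $1-e^{-6}\approx 99.75\%$ is at most that of a simple random sample with the same budget. This level is best possible. For each $d\ge2$ there is an exact threshold $1-\alpha_d$, and $\log\alpha_d\sim-9\cdot2^{-8/3}d^{1/3}$ as $d$ grows. The least favorable population has one common stratum and $d-1$ equally rare strata. Cross-entropy is the only smooth proper scoring rule with such a guarantee: the optimal design for any other rule, including squared error, can lose to random sampling in its own criterion at every quantile level but at most one.

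## 1 Introduction

In electronic health records, a diagnosis code confirms some cases at no cost, while the status of every other patient must be established by chart review. A limited review budget forces the investigator to choose which charts to read. That choice is made once and yields one fitted model. The investigator therefore cares about the probability that this model is poor, as well as about its average quality.

The subsampling literature mainly addresses the average. Wang et al. (2018) and Zhang et al. (2021) minimize the trace of an asymptotic covariance matrix. Kanamori and Shimodaira (2003) and Imberg et al. (2023) consider expected Kullback–Leibler and related criteria, and Yang et al. (2025) obtain further variance reductions through stratification. Safeguards against doing much worse than uniform sampling are also stated in terms of variances (Owen and Zhou, 2000; Li et al., 2025). For positive-only surrogates, Lee et al. (2023) minimize the mean squared prediction error. Park and Lee (2026) minimize the expected cross-entropy, which leads to sampling probabilities proportional to the square root of a leverage score. Their optimality theorem concerns the mean, although their boxplots also show a reduced median and spread.

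We ask whether the cross-entropy design can make a poor fit more likely than simple random sampling (SRS) does. Its smaller mean does not settle this. Under SRS the scaled excess loss is asymptotically $\chi^2_d$, and under an unequal-probability design it is a weighted sum of $\chi_1^2$ variables. Tails of such sums have been compared under a fixed sum of weights by Bock et al. (1987), Diaconis and Perlman (1990), Székely and Bakirov (2003), Roosta-Khorasani and Székely (2015) and Yu (2017), and under norm constraints by Hallman (2024). At a fixed mean, unequal weights make the upper tail heavier. Indeed, a weighted sum with mean $d$ can have a larger tail than $\chi_d^2$ at any point beyond $d+2$, a quantile level that tends to the median as $d$ grows.

We make three contributions. First, we show that the weights produced by the cross-entropy design satisfy the additional constraint $\sum_j\lambda_j^2\le\sum_j\lambda_j$, and that this constraint is sharp. Second, we solve the tail comparison under this constraint. We identify the extremal weights, the best level valid in all dimensions, and the asymptotics of the threshold with its constant. Third, we show that the guarantee characterizes cross-entropy among smooth proper scoring rules. We are not aware of an earlier quantile comparison of this kind for an optimal subsampling design.

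Section 2 gives the setting and the main results. Section 3 presents the least favorable populations and treats other scoring rules. Section 4 discusses limitations. Proofs are in the Supplementary Material.

## 2 Main results

Table 1 lists the notation.

**Table 1: Notation**

| Symbol | Description |
|---|---|
| $Y_i,\ S_i,\ Z_i$ | Binary response, binary surrogate with $S_i\le Y_i$, covariates |
| $N,\ C$ | Cohort size, measurement budget |
| $p(z,\beta)$ | Model for $\Pr(Y=1\mid Z=z)$, with $\beta\in\Theta\subset\mathbb R^d$ |
| $\widehat\pi_i,\ \delta_i$ | Sampling probability and indicator for a record with $S_i=0$ |
| $Q(\beta)$ | Population cross-entropy |
| $\mathcal E_N$ | Scaled excess loss $2C\{Q(\widehat\beta)-Q(\beta_0)\}$ |
| $T_\lambda$ | $\sum_{j=1}^d\lambda_j\xi_j^2$, where $\xi\sim N(0,I_d)$ |

### 2.1 Limiting loss of the sampling-based model

The records are independent and identically distributed, with $\Pr(Y=1\mid Z)=p(Z,\beta_0)$. The sensitivity $\Pr(S=1\mid Y=1,Z)$ is arbitrary, and $S\equiv0$ is allowed. Given the cohort and any pilot data, records with $S_i=0$ are verified independently with probabilities $\widehat\pi_i$. Put
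$$
\ell(y,z,\beta)=-y\log p(z,\beta)-(1-y)\log\{1-p(z,\beta)\},\qquad Q(\beta)=\mathbb E\,\ell(Y,Z,\beta).
$$
The estimator $\widehat\beta$ minimizes $\sum_i\omega_i\ell(Y_i,Z_i,\beta)$ over $\Theta$, where $\omega_i=1$ if $S_i=1$ and $\omega_i=\delta_i/\widehat\pi_i$ otherwise.

With $p$ and its gradient $p'_\beta$ evaluated at $\beta_0$, define
$$
D=\mathbb E\left\{\frac{p_\beta'\,p_\beta'^{\mathrm T}}{p(1-p)}\right\},\qquad g(z)=\frac{D^{-1/2}p'_\beta}{\sqrt{p(1-p)}},\qquad a(z)=\|g(z)\|^2 .
$$
We use the following conditions.

**(C1)** $\Theta$ is compact and convex, and $\beta_0$ is an interior point. Uniformly in $(z,\beta)$, the function $p$ is bounded away from $0$ and $1$ and has three bounded derivatives in $\beta$.

**(C2)** $\beta_0$ is the unique minimizer of $Q$, and $D$ is positive definite.

**(C3)** The limiting design is $\pi(z)=\phi\{\sqrt{a(z)}\}$. Here $\phi$ takes values in $[\epsilon_\pi,1]$ for some $\epsilon_\pi>0$, and both $\phi(t)$ and $t/\phi(t)$ are nondecreasing.

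**(C4)** The $\widehat\pi_i\in[\epsilon_\pi,1]$ are functions of the covariates, the surrogates and an external pilot sample. They satisfy $N^{-1}\sum_{i:S_i=0}|\widehat\pi_i-\pi(Z_i)|\to0$ in probability, and $C/N\to\rho=\mathbb E\{(1-S)\pi(Z)\}$.

The cross-entropy (CE) design of Park and Lee corresponds to $\phi(t)=\min\{1,\max(\epsilon_\pi,ct)\}$, with $c$ set by the budget. It satisfies (C3) and (C4) if the pilot estimator is consistent, $a(Z)>0$ almost surely, and $\epsilon_\pi<\rho/\Pr(S=0)<1$; see Section S.1.

Park and Lee also allow $S$ as a predictor. Correct specification then forces $p=1$ on $\{S=1\}$, and our results apply within the population $\{S=0\}$. The model for $Y$ given $Z$ used here is the one in their simulations.

Our benchmark is maximum likelihood on a simple random sample of $C$ records from the whole cohort, for which $\mathcal E_N\to\chi_d^2$ in distribution. Define
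$$
\mathcal K_d=\Big\{\lambda\in[0,\infty)^d:\ \sum_j\lambda_j^2\le\sum_j\lambda_j\Big\}.
$$
This is the nonnegative part of the ball whose diameter joins $0$ to $\mathbf 1=(1,\dots,1)$.

**Theorem 1.** *Under (C1)–(C4), $\mathcal E_N\to\xi^{\mathrm T}\Omega\xi$ in distribution, for a positive definite matrix satisfying*
$$
\Omega\preceq\Lambda:=\mathbb E\{\pi(Z)\}\ \mathbb E\left\{\frac{g(Z)g(Z)^{\mathrm T}}{\pi(Z)}\right\},
$$
*with equality if $S\equiv0$. The vector of eigenvalues of $\Lambda$ belongs to $\mathcal K_d$. Conversely, every $\lambda\in(0,\infty)^d$ with $\sum_j\lambda_j^2=\sum_j\lambda_j$ is the spectrum of $\Omega$ for the CE design in some logistic model.*

**Remark 1.** The variance of the limiting loss is at most $2\operatorname{tr}\Lambda^2\le2\operatorname{tr}\Lambda\le2d$. When $S\equiv0$, the CE design thus reduces the variance of the loss by at least the factor by which it reduces the mean. Also, $\Lambda\preceq\frac12(1+\sqrt d)I_d$. Hence no individual predicted risk has its asymptotic variance inflated by more than $(1+\sqrt d)/2$ relative to SRS.

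### 2.2 Quantile comparison with random sampling

For $d=1$, Theorem 1 gives stochastic dominance at every level. For $d\ge2$, some eigenvalues can exceed one, so dominance can fail far enough into the tail. The next two theorems locate the point of failure. For $1\le v<\sqrt d$, let
$$
\lambda(v)=\Big(\frac{1+v}2,\frac{1+u}2,\dots,\frac{1+u}2\Big),\qquad u=\Big(\frac{d-v^2}{d-1}\Big)^{1/2}. \tag{1}
$$

**Theorem 2.** *Let $d\ge2$.*

*(a) For each $x>0$, every maximizer of $\Pr(T_\lambda>x)$ over $\mathcal K_d$ is a permutation of some $\lambda(v)$.*

*(b) There is a number $x_d$ such that*
$$
\Pr(T_\lambda>x)\le\Pr(\chi^2_d>x)\quad\text{for all }\lambda\in\mathcal K_d \tag{2}
$$
*holds if and only if $x\le x_d$. It satisfies $x_2=12$ and*
$$
d+\max\big\{4\sqrt{d-1}+3+2\sqrt2,\ \ 3(d/2)^{2/3}\big\}\ \le\ x_d\ \le\ 3d+6 .
$$

*(c) The level $\alpha_d=\Pr(\chi_d^2>x_d)$ satisfies $\alpha_2=e^{-6}$, and $\alpha_d<e^{-6}$ for all $d\ge3$.*

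**Theorem 3.** *As $d\to\infty$,*
$$
x_d=d+\{3\cdot2^{-1/3}+o(1)\}\,d^{2/3},\qquad \log\alpha_d=-\{9\cdot2^{-8/3}+o(1)\}\,d^{1/3}.
$$

Combining Theorems 1 and 2 answers our question. Write $\chi^2_{d,1-\alpha}$ for the $1-\alpha$ quantile of $\chi_d^2$.

**Corollary 1.** *Assume (C1)–(C4) and $d\ge2$. For every $\alpha\in[\alpha_d,1)$, and in particular for every $\alpha\in[e^{-6},1)$,*
$$
\lim_{N\to\infty}\Pr\left\{Q(\widehat\beta)-Q(\beta_0)>\frac{\chi^2_{d,1-\alpha}}{2C}\right\}\le\alpha .
$$
*Under SRS the limit equals $\alpha$. For every $\alpha\in(0,\alpha_d)$, there is a logistic model in which the limit under the CE design exceeds $\alpha$.*

**Remark 2.** To first order, a budget of $C=\chi^2_{d,1-\alpha}/(2\varepsilon)$ keeps the excess cross-entropy below $\varepsilon$ with probability at least $1-\alpha$. This rule needs no knowledge of the covariate distribution, the parameter or the surrogate. It is valid at the 90%, 95% and 99% levels for every $d$. It can fail at 99.9%.

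## 3 Analytical examples

### 3.1 When one stratum is common and the others are rare

Suppose that $S\equiv0$ and that there are $d$ strata with frequencies $\theta_j$, each with its own log-odds parameter. When the bounds on $\pi$ are inactive, the CE design gives
$$
\lambda_j=\sqrt{\theta_j}\,\sum_{l=1}^d\sqrt{\theta_l}. \tag{3}
$$
By Theorem 2(a), the least favorable population among all those covered by (C1)–(C4) has $\theta_1\ge\theta_2=\dots=\theta_d$. The design moves reviews from the common stratum to the rare ones, so an unlucky estimate in the common stratum becomes more costly.

For example, take $d=10$, $\theta_1=1/2$ and $\theta_2=\dots=\theta_{10}=1/18$. The limiting loss is $2\chi_1^2+\frac23\chi_9^2$. Its mean is 8 and its variance is 16, against 10 and 20 under SRS. Its tail is no larger than that of $\chi^2_{10}$ at any $x\le27.8$. Yet the ratio of its quantiles to those of SRS tends to 2 as the level tends to one.

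For large $d$, the threshold in Theorem 3 is approached with $\theta_1\sim(4/d)^{1/3}$. The factor $(1+\sqrt d)/2$ in Remark 1 is attained with $\theta_1=(1+d^{-1/2})/2$.

### 3.2 When the design targets another scoring rule

Consider a proper scoring rule whose regret for predicting $q$ when the true risk is $p$ equals
$$
B(p,q)=\int_q^p(p-t)h(t)\,dt,
$$
where $h$ is positive and continuous on $(0,1)$. Cross-entropy has $h(t)=1/\{t(1-t)\}$. Squared error, the criterion of Lee et al. (2023), has $h=2$. Call a design *$B$-optimal* if it minimizes the mean of the limiting distribution of $2C\,\mathbb E_ZB\{p(Z,\beta_0),p(Z,\widehat\beta)\}$.

**Theorem 4.** *Suppose that $t(1-t)h(t)$ is not constant. For every $\alpha\in(0,1)$, with at most one exception, there is a two-stratum logistic model with $S\equiv0$ in which the $1-\alpha$ quantile of the limiting $B$-regret is strictly larger under the $B$-optimal design than under SRS.*

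Up to a constant multiple, cross-entropy is therefore the only such regret for which the optimal design is always protected over an interval of quantile levels.

## 4 Discussion

The CE design is defined by a mean criterion, but it also protects every quantile of the loss up to $1-e^{-6}$. The reason is that the Hessian of the cross-entropy equals the covariance of its score. This identity places the spectrum in $\mathcal K_d$, where any imbalance among the weights is accompanied by a reduction in their sum: $\sum_j(\lambda_j-1)^2\le d-\sum_j\lambda_j$.

The statistical statements are first-order limits under correct specification and fixed $d$. Theorem 3 lets $d$ grow only after $N\to\infty$. When a surrogate is present, our benchmark is the simple random sample that ignores it. We do not claim dominance over uniform review of the surrogate-negative records combined with the free positives. Finite-sample versions, and the exact values of $x_d$ for $d\ge3$, remain open.

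## Supplementary material

### S.1 Proof of Theorem 1

**The limit.** Given the cohort and the pilot, the weights $\omega_i$ are independent, have mean one, and are bounded by $1/\epsilon_\pi$. By (C1), $\ell$ and its Hessian are bounded and uniformly Lipschitz in $\beta$. Chebyshev's inequality and a finite cover of $\Theta$ show that their weighted averages converge in probability, uniformly in $\beta$, to $Q$ and $\nabla^2Q$. Thus $\widehat\beta$ is consistent by (C2). Moreover, $\nabla^2Q(\beta_0)=D$.

Let $\psi=(Y-p)p'_\beta/\{p(1-p)\}$, and split the weighted score as
$$
N^{-1/2}\sum_i\psi_i+N^{-1/2}\sum_i(\omega_i-1)\psi_i .
$$
The first term converges to $N(0,D)$. Conditionally, the second is a normalized sum of bounded, centered, independent terms. By (C4), its conditional covariance converges in probability to
$$
G=\mathbb E\{(1-S)(\pi^{-1}-1)\psi\psi^{\mathrm T}\}.
$$
The conditional Lindeberg theorem shows that the two terms are asymptotically independent and normal. Taylor expansion of the estimating equation and of $Q$ gives the stated limit, with $\Omega=\rho D^{-1/2}(D+G)D^{-1/2}$.

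Since $1-S\le1$, we have $D+G\preceq\mathbb E(\psi\psi^{\mathrm T}/\pi)$ and $\rho\le\mathbb E\pi$. Both are equalities when $S\equiv0$. Also $\mathbb E(\psi\psi^{\mathrm T}\mid Z)=D^{1/2}gg^{\mathrm T}D^{1/2}$. Hence $\Omega\preceq\Lambda$.

**The constraint.** Put $w=\pi/\mathbb E\pi$. The coordinates of $g$ are orthonormal in $L^2$, and $\Lambda_{jl}=\mathbb E\{(g_j/w)g_l\}$. Bessel's inequality, summed over $j$, gives $\operatorname{tr}\Lambda^2\le\mathbb E(a/w^2)$. By (C3), both $a/w^2$ and $w$ are nondecreasing functions of $a$, so their covariance is nonnegative. Since $\mathbb Ew=1$,
$$
\operatorname{tr}\Lambda^2\le\mathbb E(a/w^2)\,\mathbb Ew\le\mathbb E(a/w)=\operatorname{tr}\Lambda .
$$

**The converse.** Let $Z$ equal the $j$th coordinate vector $e_j$ with probability $\theta_j=\lambda_j^2/\sum_l\lambda_l^2$. Take a logistic model and $S\equiv0$. Then $g(e_j)=e_j/\sqrt{\theta_j}$. Choose $\rho$, and then $\epsilon_\pi$, small enough that the bounds on $\pi$ are inactive. The CE design has $w(e_j)=\theta_j^{-1/2}/\sum_l\sqrt{\theta_l}$, which gives (3). The right side of (3) equals $\lambda_j\sum_l\lambda_l/\sum_l\lambda_l^2=\lambda_j$. ∎

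**Conditions for the CE design.** Let $\phi_c(t)=\min\{1,\max(\epsilon_\pi,ct)\}$, which satisfies (C3). Let $\widetilde a_i$ be the plug-in leverage scores. A consistent pilot gives $\max_i|\widetilde a_i-a(Z_i)|\to0$ in probability.

The function $c\mapsto\mathbb E\{(1-S)\phi_c(\sqrt a)\}$ is continuous and nondecreasing, with limits $\epsilon_\pi\Pr(S=0)$ and $\Pr(S=0)$. Choose $c$ at which it equals $\rho$. With probability tending to one, the empirical optimum is $\widehat\pi_i=\phi_{\widehat c}(\sqrt{\widetilde a_i})$, where $\widehat c$ exhausts the budget. The differences $\widehat\pi_i-\phi_c(\sqrt{\widetilde a_i})$ all have the same sign. Therefore
$$
N^{-1}\sum_{i:S_i=0}\big|\widehat\pi_i-\phi_c(\sqrt{\widetilde a_i})\big|=\Big|\frac CN-N^{-1}\sum_{i:S_i=0}\phi_c(\sqrt{\widetilde a_i})\Big|\to0
$$
in probability, and (C4) follows.

### S.2 Proof of Theorem 2

Fix $x>0$ and write $F(\lambda)=\Pr(T_\lambda>x)$.

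**Step 1: identities.** For $\lambda\in(0,\infty)^d$ and $s,t>0$, let $f$, $f_t$ and $f_{s,t}$ be the densities at $x$ of
$$
T_\lambda,\qquad T_\lambda+tU,\qquad T_\lambda+sU+tU',
$$
where $U$ and $U'$ are independent $\chi_2^2$ variables, independent of $T_\lambda$. Adding exponential variables in this way is the standard device of Bock et al. (1987) and Székely and Bakirov (2003).

These densities are positive and smooth in all arguments. Their Laplace transforms in $x$ are $M(z)=\prod_j(1+2\lambda_jz)^{-1/2}$, $M(z)/(1+2tz)$ and $M(z)/\{(1+2sz)(1+2tz)\}$. The transform of $F$ is $\{1-M(z)\}/z$. Comparing transforms gives
$$
\partial_{\lambda_j}F=f_{\lambda_j},\qquad tf_t-sf_s=(t-s)f_{s,t},\qquad \partial_t(tf_t)=f_{t,t}, \tag{S.1}
$$
$$
xf=\sum_j\lambda_jf_{\lambda_j},\qquad xf_t=\sum_j\lambda_jf_{\lambda_j,t}+2tf_{t,t}, \tag{S.2}
$$
$$
(\partial_{\lambda_1}-\partial_{\lambda_2})^2F=2\,\partial_tf_t\big|_{t=\lambda_1}\quad\text{when }\lambda_1=\lambda_2 . \tag{S.3}
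$$

**Step 2: critical points.** Put $b_j=2\lambda_j-1$, so that the constraint is $\sum_jb_j^2\le d$. The function $F$ is continuous on $\mathcal K_d$ and strictly increasing in each coordinate. A maximizer therefore exists, and it has all $b_j\ge0$ and $\sum_jb_j^2=d$. By the Lagrange condition,
$$
f_{\lambda_j}=kb_j\quad(j=1,\dots,d)\qquad\text{for some }k>0. \tag{S.4}
$$
In particular, all $b_j>0$. Call any point with $\sum_jb_j^2=d$ that satisfies (S.4) *critical*.

Let $m=\sum_j\lambda_j$. On the sphere, $m=\sum_j\lambda_jb_j$. At a critical point, (S.2) then gives $\kappa:=k/f=x/m$.

Consider a critical point other than $\mathbf 1$. Let $u=\min_jb_j<1$, $v=\max_jb_j>1$ and $L=(1+v)/2$. Let $A=\{j:b_j=v\}$ have $n$ elements, and split $T_\lambda=T_A+T_{A^c}$ accordingly.

Write $\mathbb E_x$ for expectation given $T_\lambda=x$. Apply the first identity in (S.2) to the densities of $T_A$ and $T_{A^c}$, and convolve. By (S.1), $f_{\lambda_j,\lambda_l}=k(b_j+b_l+1)$ when $\lambda_j\ne\lambda_l$. We obtain
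$$
\begin{gathered}
\mathbb E_xT_A=\kappa nLv,\qquad \mathbb E_xT_{A^c}=\kappa(m-nLv)>0,\\
\mathbb E_x(T_AT_{A^c})=\kappa nL\sum_{l\notin A}\lambda_l(v+b_l+1).
\end{gathered}\tag{S.5}
$$
The two parts add up to $x$, so their conditional covariance is nonpositive. The last sum in (S.5) equals $(v+2)(m-nLv)+(v+1)nL(v-1)$. Hence
$$
xv-m(v+2)\ \ge\ \frac{(v+1)nL(v-1)}{1-nLv/m}\ \ge\ \frac{(v+1)L(v-1)}{1-Lv/m}. \tag{S.6}
$$

**Step 3: proof of (a).** At the same critical point, put $\Psi(t)=t\{f_t/k-(2t-1)\}$. This function vanishes at every $\lambda_j$. With $b=2t-1$, (S.1) gives
$$
\frac{f_{\lambda_j,t}}k=\frac{\Psi(t)}{t-\lambda_j}+b+b_j+1,\qquad \frac{f_{t,t}}k=\Psi'(t)+2b+1 .
$$
Substituting into the second identity in (S.2) yields
$$
2t\Psi'(t)+\Big(\sum_j\frac{\lambda_j}{t-\lambda_j}-\frac xt\Big)\Psi(t)=R(b), \tag{S.7}
$$
where
$$
R(b)=xb-m(b+2)-(b+1)(2b+1)=-2b^2+(x-m-3)b-(2m+1).
$$
With $\eta(t)=e^{x/(2t)}\prod_j|1-\lambda_j/t|^{1/2}$, equation (S.7) reads $(\eta\Psi)'=\eta R/(2t)$ away from the $\lambda_j$. The function $\eta\Psi$ vanishes at every $\lambda_j$. Hence $R$ takes both signs strictly between any two consecutive distinct values of the $b_j$.

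We claim that $R(v)>0$. Suppose instead that $R(v)\le0$. Since $R(0)<0$ and $R$ is positive somewhere in $(u,v)$, it has two distinct roots in $(0,v]$. Their product is $m+1/2$, so $v^2>m+1/2$. Because $m>Lv=(v^2+v)/2$, it follows that
$$
v^2>v+1 .
$$
On the other hand, $m<v^2$ gives $0<1-Lv/m<(v-1)/(2v)$. Then $R(v)\le0$ and (S.6) imply $2v+1>2Lv=v^2+v$, that is, $v^2<v+1$. This contradiction proves the claim.

As $R(0)<0<R(v)$, the quadratic $R$ has exactly one root in $(0,v)$. So the $b_j$ take only the two values $u$ and $v$.

Letting $t\to L$ in (S.7) gives $(n+2)L\Psi'(L)=R(v)>0$. Suppose that $n\ge2$, say $1,2\in A$. The direction $e_1-e_2$ is tangent to the sphere. By (S.3), the second derivative of the Lagrangian $F-k\sum_j(\lambda_j^2-\lambda_j)$ in this direction is
$$
2\,\partial_tf_t\big|_{t=L}-4k=2k\Psi'(L)/L>0,
$$
which is impossible at a maximum. Thus a maximizer other than $\mathbf 1=\lambda(1)$ has $n=1$. This proves (a).

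**Step 4: monotonicity along the curve.** Now let $\lambda=\lambda(v)$ as in (1), with $L=(1+v)/2$ and $\mu=(1+u)/2$. Primes denote derivatives in $v$, so $u'=-v/\{(d-1)u\}$. By (S.1),
$$
\frac{d}{dv}F\{\lambda(v)\}=\frac v2\Big(\frac{f_L}v-\frac{f_\mu}u\Big).
$$
This has the sign of $\Delta(v)=\log(f_L/v)-\log(f_\mu/u)$. Note that $\Delta(1)=0$.

Given $T_\lambda=x$, the variable $V=L\xi_1^2/x$ has density on $(0,1)$ proportional to
$$
y^{-1/2}(1-y)^{(d-3)/2}e^{x\gamma y},\qquad \gamma=\frac1{1+u}-\frac1{1+v}.
$$
Its mean $\nu$ satisfies $\nu=Lf_L/(xf)$ and $1-\nu=(d-1)\mu f_\mu/(xf)$. Therefore
$$
\Delta=\log\frac\nu{1-\nu}-\log\frac{v(1+v)}{u(1+u)}+\log(d-1).
$$
We have $\nu'=x\gamma'\operatorname{Var}V$ and $\gamma'=(1+v)^{-2}+|u'|(1+u)^{-2}>0$. Differentiation gives
$$
\Delta'=\gamma'\Big\{\frac{x\operatorname{Var}V}{\nu(1-\nu)}-J(v)\Big\}. \tag{S.8}
$$
Here $J(v)$ is the weighted average of $2v+3+1/v$ and $2u+3+1/u$, with respective weights proportional to $(1+v)^{-2}$ and $|u'|(1+u)^{-2}$. In particular, $J\ge3+2\sqrt2$.

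At $v=1$, $V$ has the $\mathrm{Beta}\{1/2,(d-1)/2\}$ distribution. The expression in braces in (S.8) is then $2x/(d+2)-6$, so $\Delta'(1)$ has the sign of $x-3d-6$. Consequently, (2) fails for every $x>3d+6$.

At a zero $v>1$ of $\Delta$, the point $\lambda(v)$ is critical. By (S.5),
$$
\frac{\mathbb E\{V(1-V)\}}{\nu(1-\nu)}=\frac{X(v)}x,\qquad\text{where } X(v):=\frac{m(1+u+v)}{uv}.
$$
Since $\operatorname{Var}V=\nu(1-\nu)-\mathbb E\{V(1-V)\}$, every such zero satisfies
$$
X(v)\le x,\qquad \Delta'(v)=\gamma'\{x-X(v)-J(v)\}. \tag{S.9}
$$
Also $X(1)+J(1)=3d+6$. So if $x<\inf_v\{X(v)+J(v)\}$, then $\Delta$ has a negative derivative at each of its zeros, including $v=1$. It can then have no zero beyond $v=1$, and $F\{\lambda(v)\}$ is decreasing. By (a),
$$
\text{(2) holds whenever }\ x<\inf_{1\le v<\sqrt d}\{X(v)+J(v)\}. \tag{S.10}
$$

**Step 5: the threshold.** We use a single-crossing argument of the kind in Diaconis and Perlman (1990). Suppose that (2) fails at $x$. By (a), it fails for some $\lambda(v)$ with $v>1$.

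In polar coordinates, $T_\lambda=W\chi_d^2$ with $W$ independent of $\chi^2_d$ and $\Pr(W>1)>0$. The ratio of the density of $T_\lambda$ to that of $\chi_d^2$ at $y$ is
$$
\mathbb E\big[W^{-d/2}\exp\{y(1-1/W)/2\}\big].
$$
It is convex in $y$ and tends to infinity, so it is at most one precisely on a bounded interval.

The difference $\Pr(T_\lambda>y)-\Pr(\chi_d^2>y)$ starts at zero. It decreases before that interval, increases on it, and then decreases to zero. Once positive, it therefore stays positive. The set on which (2) fails is also open and nonempty, so it has the form $(x_d,\infty)$. By Step 4, $x_d\le3d+6$.

**Step 6: lower bounds on $x_d$.** Put $\sigma=u+v>1$ and $q=uv$. Summing $(b_j-u)(b_j-v)=0$ over $j$ gives $\sum_jb_j=d(1+q)/\sigma$. Thus $m=d(1+u)(1+v)/(2\sigma)$, and
$$
X=\frac d2\Big(1+\frac1u\Big)\Big(1+\frac1v\Big)\Big(1+\frac1\sigma\Big)
=d+\frac{2d}q+\frac{d(\sigma-1)(1-u)(v-1)}{2\sigma q}. \tag{S.11}
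$$
Since $d=(d-1)u^2+v^2\ge2q\sqrt{d-1}$, the second form gives $X\ge d+4\sqrt{d-1}$.

In the first form, use $\sigma\le1+v$, $1/u\ge1+(1-u^2)/2$ and $d(1-u^2)\ge v^2-1$. This gives
$$
X\ \ge\ d\Big(1+\frac{1-u^2}4\Big)\Big(1+\frac2v\Big)\ \ge\ d+\frac{v^2-1}4+\frac{2d}v . \tag{S.12}
$$
By the arithmetic–geometric mean inequality, $v^2/4+2d/v\ge3(d/2)^{2/3}$. Both lower bounds in (b) now follow from (S.10) and $J\ge3+2\sqrt2$.

For $d=2$, we have $u^2+v^2=2$ and $q\le1$. Then (S.11) gives $X\ge2+4/q\ge6+4(1-q)$. The weights of $v$ and $u$ in $J$ are proportional to $u(1+u)^2$ and $v(1+v)^2$. Using $2b+3+1/b\ge5+b$, we get
$$
J\ \ge\ 5+\frac{q(4+2\sigma)}{4+2\sigma+\sigma(1-q)}\ \ge\ 5+q-\frac{1-q}2=6-\frac32(1-q).
$$
Hence $X+J\ge12=3d+6$, and $x_2=12$. This completes (b).

**Step 7: proof of (c).** First, $\alpha_2=\Pr(\chi_2^2>12)=e^{-6}$.

Let $d\ge3$ and $y>0$. Beyond $d+y$, the logarithmic derivative of the $\chi_d^2$ density is at most $-(y+2)/\{2(d+y)\}$. Integrating this bound and applying Stirling's lower bound to $\Gamma(d/2)$ gives $\Pr(\chi_d^2>d+y)\le e^{-H_d(y)}$, where
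$$
H_d(y)=\frac{y-d\log(1+y/d)}2+\log\frac{\Gamma(1/2)(y+2)}{\sqrt d}.
$$
The first term equals $\frac14y^2\int_0^12t(d+ty)^{-1}dt$. By Jensen's inequality, it is at least $y^2/\{4(d+2y/3)\}$. It suffices to find $y\le x_d-d$ with $H_d(y)>6$.

For $3\le d\le16$, take $y=4\sqrt{d-1}+3+2\sqrt2$. Direct evaluation gives the following lower bounds.

| $d$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 to 16 |
|---|---|---|---|---|---|---|---|---|
| $H_d(y)\ge$ | 6.005 | 6.08 | 6.12 | 6.15 | 6.17 | 6.18 | 6.19 | 6.20 |

For $r=\sqrt{d-1}\in[4,60]$, take $y=4r+5.8$ and put $P=d+2y/3=r^2+8r/3+73/15$. The first term of $H_d$ is at least
$$
(2r+2.9)^2/P\ \ge\ 4+(0.93r-11.06)/P .
$$
Since $\frac12\log t\ge(t-1)/(t+1)$ for $t\ge1$, the second term is
$$
\log\{4\Gamma(1/2)\}+\frac12\log\frac{(r+1.95)^2}{r^2+1}\ \ge\ 1.9586+\frac{1.95r+1.4}P .
$$
The concave quadratic $24(2.88r-9.66)-P$ is positive at $r=4$ and at $r=60$. Hence $H_d(y)\ge5.9586+1/24>6$ throughout this range.

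For $d>3601$, take $y=7\sqrt d\le3(d/2)^{2/3}$. The first term of $H_d$ exceeds 11 and the second is positive. ∎

### S.3 Proof of Theorem 3

Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) gives, for fixed $c>0$,
$$
\log\Pr(\chi_d^2>d+cd^{2/3})=-\{c^2/4+o(1)\}d^{1/3}. \tag{S.13}
$$
By monotonicity, the same holds when $c$ is replaced by $c+o(1)$. Put $x=d+cd^{2/3}$ and $c_*=3\cdot2^{-1/3}$. For $l>0$, define
$$
I(l)=\frac{c+l^2}{2l}-\frac1{4l^2},\qquad\text{so that}\qquad \frac{c^2}4-I(l)=\frac{(c-1/l)^2-2l}4 . \tag{S.14}
$$
If the largest coordinate of $\lambda(v)$ satisfies $L\sim ld^{1/3}$, then $1-\mu=O(d^{-1/3})$ by (1). Hence
$$
m=d-\sum_j(\lambda_j-1)^2=d-\{l^2+o(1)\}d^{2/3}. \tag{S.15}
$$

**Lower bound.** Suppose that (2) fails at $x$ for infinitely many $d$. For each such $d$, a maximizer is a critical point $\lambda(v)$ with $v>1$. By (S.9) and (S.12),
$$
(v^2-1)/4+2d/v\le cd^{2/3}.
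$$
Along a subsequence, therefore, $L/d^{1/3}\to l\in(0,\infty)$, and $c\ge1/l$.

Fix $0<\tau<1/(2l)$ and let $t=\tau d^{-1/3}$. Then
$$
\log\mathbb Ee^{t(T_\lambda-m)}=\sum_j\Big\{-\tfrac12\log(1-2t\lambda_j)-t\lambda_j\Big\}=\{\tau^2+o(1)\}d^{1/3},
$$
because the largest coordinate contributes only $O(1)$. Apply Markov's inequality and (S.15), and then let $\tau\uparrow1/(2l)$. This gives
$$
\limsup d^{-1/3}\log\Pr(T_\lambda>x)\le-I(l).
$$
Since (2) fails, (S.13) forces $I(l)\le c^2/4$. By (S.14), $c\ge1/l$ and the arithmetic–geometric mean inequality,
$$
c\ge1/l+\sqrt{2l}\ge c_* .
$$

**Upper bound.** Let $c>c_*$ and $l=2^{1/3}$. For large $d$, choose $\lambda(v)$ with $L=ld^{1/3}$. Put $y=d-1+d^{2/3}/l$. By (S.15),
$$
x-\mu y=\{c+l^2-1/l+o(1)\}d^{2/3},
$$
which is positive. By independence, (S.13) and the Gaussian tail estimate,
$$
\begin{aligned}
\log\Pr(T_\lambda>x)&\ge\log\Pr(\chi_{d-1}^2>y)+\log\Pr(L\xi_1^2>x-\mu y)\\
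&=-\Big\{\frac1{4l^2}+\frac{c+l^2-1/l}{2l}+o(1)\Big\}d^{1/3}=-\{I(l)+o(1)\}d^{1/3}.
\end{aligned}
$$
Here $c>1/l+\sqrt{2l}$, so $I(l)<c^2/4$. Thus (2) fails at $x$ for all large $d$.

The two bounds show that $(x_d-d)/d^{2/3}\to c_*$. The formula for $\alpha_d$ follows from (S.13), since $c_*^2/4=9\cdot2^{-8/3}$. ∎

### S.4 Proof of Theorem 4

Choose risks $p_1,p_2\in(0,1)$ for which the numbers $c_j=p_j(1-p_j)h(p_j)$ differ. Let stratum $j$ have risk $p_j$, frequency $\theta_j$ and sampling probability $\rho w_j$, where $\theta_1w_1+\theta_2w_2=1$.

With probability tending to one, the fitted risks are the sample proportions in the two strata. They are asymptotically independent and normal, with variances $p_j(1-p_j)/(C\theta_jw_j)$. The scaled regret therefore converges to $\sum_jc_j\xi_j^2/w_j$. Under SRS, this limit is $c_1\xi_1^2+c_2\xi_2^2$ for every $\theta$.

By the Cauchy–Schwarz inequality, the $B$-optimal design has $w_j\propto\sqrt{c_j/\theta_j}$. Its limiting regret is $T_\lambda$ with
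$$
\lambda_j=\sqrt{c_j\theta_j}\,\big(\sqrt{c_1\theta_1}+\sqrt{c_2\theta_2}\big).
$$
At $\theta_1^*=c_1/(c_1+c_2)$, the two designs coincide. With $\rho=1/2$ and $\epsilon_\pi=1/4$, the bounds on $\pi$ are inactive near $\theta_1^*$. The derivative of $\lambda$ with respect to $\theta_1$ at this point is $\frac12(c_1+c_2)(1,-1)$.

Comparing Laplace transforms as in Step 1 of Section S.2 gives $f_s-f_t=-2(s-t)\partial_xf_{s,t}$. Together with (S.1), this yields
$$
\frac{\partial}{\partial\theta_1}\Pr(T_\lambda>x)\Big|_{\theta_1^*}=(c_2^2-c_1^2)\,\partial_xf_{c_1,c_2}.
$$
Here $f_{c_1,c_2}$ is the density of a positive linear combination of two independent $\chi_3^2$ variables. It is log-concave and real analytic on $(0,\infty)$, so its derivative vanishes at only one point.

At every other $x>0$, a small change of $\theta_1$ in the appropriate direction makes the tail under the $B$-optimal design strictly larger than the tail under SRS. The SRS distribution does not depend on $\theta$, and its quantile function is a bijection from $(0,1)$ to $(0,\infty)$. At most one level $\alpha$ is therefore excluded. ∎
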